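# The Price of Depth on Sparse Graphs with Contaminated Features: A First-Moment Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the value of depth survives when a few node features cannot be trusted? We consider node classification on the local limit of the sparse two-class contextual stochastic block model, with average degree $\Delta$ and edge signal $\gamma$. Each feature is handed to an adversary independently with probability $\epsilon$. For every $\Delta>1$ and $\gamma\in(0,1)$, we prove that the minimax error over local classifiers of all depths exceeds the clean Bayes error by $\epsilon^{\min(1,\,2-\alpha)+o(1)}$. The exponent $\alpha$ belongs to the clean model: about $\theta^{-\alpha}$ vertices can move the root's posterior by $\theta$.

The boundary $\alpha=1$ is governed by the first-moment ratio $\gamma\Delta$, discounted by the posterior variance, rather than by the Kesten–Stigum ratio $\kappa=\gamma^2\Delta$. When $\kappa<1<\gamma\Delta$, the exponent of the price tends to $\log\kappa/\log\gamma<1$ as the features weaken. Belief propagation on a tree pruned according to the observed features approaches the optimal exponent. At large degree and fixed $\kappa$, contamination acts as a depth limit: for non-integer $x$, the minimax error at $\epsilon=\gamma^x$ is asymptotically the clean Bayes error at depth $\lfloor x\rfloor$.

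## 1 Introduction

A deep message-passing classifier on a sparse graph gains accuracy by adding exponentially many pieces of exponentially weak evidence. Baranwal [2] quantified this gain for the sparse contextual stochastic block model (CSBM) [7] and the pairwise rule of [3],
$$h_\ell=\operatorname{sgn}T_\ell,\qquad T_\ell=\sum_{k\le \ell}\ \sum_{d(o,v)=k}2\operatorname{artanh}\big(\gamma^k t(X_v)\big).$$
Here $o$ is the vertex to be classified and $t(X_v)$ is the posterior mean of the label of $v$ given its feature. When $\kappa=\gamma^2\Delta<1$, the error of this rule saturates geometrically in $\ell$.

That theorem rests on cancellation. As [2] points out, the absolute values of the messages from generation $k$ add up to order $(\gamma\Delta)^k$, which can diverge while $\kappa<1$. There the divergence only shows that a first-moment proof fails. But errors that all push in one direction do not cancel, and this suggests a question.

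> *If each feature falls into hostile hands with probability $\epsilon$, how much accuracy must the best classifier give up, and how many layers remain useful?*

A classifier of fixed depth loses only $O(\epsilon)$, so any larger price is due to depth. The following heuristic predicts the answer. A vertex that can move the root's posterior by $I$ lowers the clean error by about $I^2$. Listening to it gives the adversary about $\epsilon I$. The price should therefore be $\mathbb E\sum_v\min(I_v^2,\epsilon I_v)$. We prove that this gives the correct exponent. The difficulty is that the influences $I_v$ themselves depend on all the features, including those the adversary controls.

### 1.1 Contributions

**The exact exponent (Theorem 3.1).** The price of contamination is $\epsilon^{\min(1,2-\alpha)+o(1)}$ at every degree, on both sides of the Kesten–Stigum threshold. The lower bound holds even for a classifier that knows the adversary's strategy.

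**Where depth is fragile (Proposition 3.2, Corollary 3.3).** The price is linear when the graph signal is very weak or very strong. In between it can be much larger. For the example $\Delta=3$, $\gamma=0.55$ of [2], its exponent tends to about $0.16$ as the features weaken.

**Contamination as a depth limit (Theorem 3.4).** At large degree, each additional useful layer requires dividing the contamination rate by about $1/\gamma$.

**The pairwise rule breaks down (Proposition 3.5).** If $\gamma\Delta>1$, any positive contamination makes the deep pairwise rule wrong with high probability on the event that the tree is infinite.

### 1.2 Related work

**Adversaries on trees.** The closest work is by Hopkins and Li [11], from whom we take the model of random locations and adversarial values. They observe only the leaves of a $d$-ary tree. They prove that belief propagation (BP) tolerates such an adversary when $d\gamma^2>C\log(d/(1-\gamma))$ and $\epsilon\le c\gamma$. They also give couplings showing that $\epsilon$ of order $\gamma$, or an exponentially small fraction of freely chosen leaves, destroys the information. In our setting every vertex has a feature, so some information always survives and the question is how much is lost. We need no condition on the signal strength. Our upper bound borrows their device of giving each subtree its own adversary.

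**Block models.** Yu and Polyanskiy [19], extending [1], proved that labels revealed at great depth are asymptotically irrelevant in the clean model. Corruptions of edges are studied in [14, 10]. In particular, [10] shows that above the threshold, nearly optimal community detection survives a small enough fraction of them. Targeted attacks on graph networks go back to [20], and [9] uses the CSBM to assess robustness to changes of the graph.

**Robust testing.** For independent samples, Huber [12] showed that clipped likelihood ratios are minimax. The pairwise messages are already clipped, and Proposition 3.5 shows that this is not enough here. The trade-off between accuracy and robustness created by many weak features is due to Tsipras et al. [18]; see [5] for Gaussian models and transport lower bounds. In those Gaussian models the weights of the features are deterministic.

**Susceptibilities.** The growth rates $\lambda(1)$ and $\lambda(2)$ defined below correspond to the linear and spin-glass susceptibilities of the cavity method [17]. The ratio $\kappa_{\rm BP}$ of [2] is an annealed approximation to the second. The number $\alpha$ is a Malthusian exponent, as for general branching processes [16]. Directing BP by influence on a query vertex appears, for computational reasons, in [6].

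## 2 Model and preliminaries

### 2.1 The limit tree and the adversary

Fix $\Delta>1$ and $\gamma\in(0,1)$, and put $A=(1+\gamma)/(1-\gamma)$. Let $T$ be a Galton–Watson tree with $\mathrm{Poi}(\Delta)$ offspring, root $o$ and generations $N_k$. The label $y_o$ is uniform on $\{\pm1\}$. Each child copies its parent's label with probability $(1+\gamma)/2$. Given the labels, the features $X_v\sim\mathbb P_{y_v}$ are independent.

Let $\rho_\pm$ be densities of $\mathbb P_\pm$, and set
$$t=\frac{\rho_+-\rho_-}{\rho_++\rho_-},\qquad t_v=t(X_v),\qquad \vartheta=\mathbb E\,t_o^2,\qquad p_{\rm f}=\tfrac12\int\min(\rho_+,\rho_-).$$
Let $m_u$ be the posterior mean of $y_u$ given the subtree at $u$ and all its features. These beliefs satisfy the BP recursion
$$\operatorname{artanh}m_u=\operatorname{artanh}t_u+\sum_{w\text{ child of }u}\operatorname{artanh}(\gamma m_w).\tag{1}$$
At the root we write the right side as $U+H$, with $U=\operatorname{artanh}t_o$. Let $\mathcal E_{\rm BP}(\ell)$ be the Bayes error at depth $\ell$. It decreases to the error $\mathcal E^*$ of $h^*=\operatorname{sgn}m_o$.

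Each vertex is *exposed* with probability $\epsilon$, independently of everything else. The adversary sees the tree, the labels, the features and the exposed set. It replaces the exposed features by a measurable, possibly randomized, rule. The classifier sees only $T$ and the resulting features $\tilde X$. Define
$$\mathcal R(h,\epsilon)=\sup_{\text{adversaries}}\mathbb P\big(h(T,\tilde X)\ne y_o\big),\qquad \mathcal R(\epsilon)=\inf_h\mathcal R(h,\epsilon),\qquad \Pi(\epsilon)=\mathcal R(\epsilon)-\mathcal E^*,$$
where $h$ ranges over classifiers of any finite depth. We call $\Pi$ the *price of contamination*.

### 2.2 Influence

The *influence* of a vertex is
$$I_v=\tfrac12\big(\mathbb E[y_o\mid T,X,y_v=1]-\mathbb E[y_o\mid T,X,y_v=-1]\big).$$
For a descendant $v$ of $u$, let $I_{uv}$ be the same quantity in the subtree rooted at $u$. For $s\ge0$, put
$$a_k(s)=\mathbb E\sum_{v\in N_k}I_v^s,\qquad \lambda(s)=\lim_{k\to\infty}a_k(s)^{1/k}.$$
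The *influence exponent* $\alpha$ is the unique solution of $\lambda(\alpha)=1$. Lemma 4.2 justifies these definitions and shows that $\mathbb E\#\{v:I_v\ge\theta\}=\theta^{-\alpha+o(1)}$.

### 2.3 Assumptions

**Assumption 1 (symmetry).** The laws $\mathbb P_\pm$ are mutually absolutely continuous and are exchanged by a measurable involution of the feature space. After discarding a null set, $|t|<1$ everywhere.

**Assumption 2 (density).** Under $\mathbb P_+$, the variable $\log(\rho_+/\rho_-)(X)$ has a density that is at most $B$ on $\mathbb R$ and at least $\beta>0$ on $[-\log A,\log A]$.

Both hold for every Gaussian mixture with opposite nonzero means and common nonsingular covariance. They imply $\vartheta>0$ and $0<p_{\rm f}<1/2$, and they are in force throughout.

## 3 Main results

### 3.1 Small contamination: the exact exponent

**Theorem 3.1 (price of contamination).** *For every $\Delta>1$ and $\gamma\in(0,1)$, we have $\alpha\le2$ and*
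$$\lim_{\epsilon\downarrow0}\frac{\log\Pi(\epsilon)}{\log\epsilon}=\min(1,\,2-\alpha).$$
*More precisely, for each fixed $s$ the following hold for all small $\epsilon$, with $C$ depending only on $s$ and the model.*

1. *If $s\in[1,2)$ and $s>\alpha$, some classifier $h$ of depth at most $\log(1/\epsilon)/\log(1/\gamma)+C$ has $\mathcal R(h,\epsilon)\le\mathcal E^*+C\epsilon^{2-s}$.*
2. *If $s<\alpha$, then $\Pi(\epsilon)\ge\epsilon^{2-s}$. In all cases $\Pi(\epsilon)\ge e^{-\Delta}(1-2p_{\rm f})\,\epsilon$.*

Thus $\Pi(\epsilon)=\Theta(\epsilon)$ when $\lambda(1)<1$. When $\lambda(1)>1$, the ratio $\Pi(\epsilon)/\epsilon$ grows like a power of $1/\epsilon$.

### 3.2 Locating the boundary

**Proposition 3.2.** *Let $\mu=1-\mathbb E m_o^2$ be the mean posterior variance of the root label. For $s\ge1$,*
$$\Delta(\gamma\mu)^s\le\lambda(s)\le\Delta\gamma^s,\qquad \lambda(1)\le\frac{\gamma\Delta\mu}{1-\gamma},\qquad (1-\vartheta)e^{-\kappa(1-\mu)}\le\mu\le e^{-\kappa\vartheta/2}.$$

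So $\lambda(1)$ equals $\gamma\Delta\mu$ up to a factor $1-\gamma$.

**Corollary 3.3.**

1. *The price is $\Theta(\epsilon)$ if $\gamma\Delta<1$, and also if $\kappa\ge(2/\vartheta)\log(\Delta/(1-\gamma))$.*
2. *Fix $\Delta,\gamma$ with $\kappa<1<\gamma\Delta$. As $\vartheta\to0$,*
$$\frac{\log\kappa}{\log\gamma}\le 2-\alpha\le\frac{\log\kappa}{\log\gamma}+O(\vartheta).$$
3. *Fix the feature law and any $\kappa>0$. As $\Delta\to\infty$, $2-\alpha=O(1/\log\Delta)$.*

These bounds have content at moderate parameters. One configuration simulated in [2] has $\Delta=10$, $\kappa=0.65$ and $\vartheta\approx0.27$. Two applications of the lower bound on $\mu$ give $\mu>0.47$, so $\lambda(1)>1$ there.

### 3.3 Large degree: a depth limit

**Theorem 3.4 (depth staircase).** *Fix the feature law and $\kappa_0<\infty$. There are $C$ and $\Delta_0$ such that, whenever $\Delta\ge\Delta_0$, $\kappa\le\kappa_0$, $\ell\ge0$ and $(C\gamma)^{\ell+1}\le\epsilon\le1$,*
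$$\mathcal E_{\rm BP}(\ell)-\Delta^{-(\ell+1)}\ \le\ \mathcal R(\epsilon)\ \le\ \mathcal E_{\rm BP}(\ell)+C\epsilon\sum_{k=0}^{\ell}(\gamma\Delta)^k.$$
*In particular, for fixed $\kappa>0$ and non-integer $x>0$,*
$$\mathcal R(\gamma^x)-\mathcal E_{\rm BP}(\lfloor x\rfloor)\to0\qquad(\Delta\to\infty).$$

The lower bound applies to classifiers of arbitrary depth. The adversary cancels the information in all generations beyond $\ell$ at once, even when $\kappa>1$.

As an illustration, take Gaussian features with signal-to-noise ratio $\zeta$. The usual Gaussian density evolution (compare [15]) puts the steps at the distinct heights $\Phi(-\sqrt{s_\ell})$. Here $s_0=\zeta^2$ and $s_{\ell+1}=\zeta^2+\kappa\,\mathbb E\tanh(s_\ell+\sqrt{s_\ell}Z)$, with $Z$ standard normal.

### 3.4 The pairwise rule and finite graphs

**Proposition 3.5.** *If $\gamma\Delta>1$ and $\epsilon>0$, then $\liminf_{\ell\to\infty}\mathcal R(h_\ell,\epsilon)\ge\mathbb P(|T|=\infty)$.*

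**Remark 3.6 (finite graphs).** At fixed radius, the labelled neighbourhood of a random CSBM vertex converges in total variation to that of $o$. So $\mathcal R(h,\epsilon)$ is the limiting error on a random vertex when the attack may be tailored to that vertex. We do not claim that a single attack causes this error at all vertices simultaneously.

## 4 Proofs

We use three standard facts.

**(F1) Symmetry.** Call a function of a subtree *even* if it is unchanged when all its $t_v$ are negated. An even function of the subtree at $u$ has the same law under $y_u=1$ and $y_u=-1$. It is therefore independent of $y_u$ and everything outside that subtree.

**(F2) Many-to-one.** We have $\mathbb E\sum_{v\in N_k}f(v)=\Delta^k\,\hat{\mathbb E}f(v_k)$. Under $\hat{\mathbb E}$, the labels are broadcast along a path $v_0,\dots,v_k$, and each $v_j$ is the root of a conditionally independent copy of the model.

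**(F3) Margin.** Let $\mathcal H$ be generated by everything except $X_o$. For $\mathcal H$-measurable $Y$ and $\delta\ge0$, Assumption 2 gives $\mathbb P(|U+Y|\le\delta\mid\mathcal H)\le4B\delta$. In particular, $\mathbb P(|m_o|\le\delta\mid\mathcal H)\le(8B+2)\delta$.

### 4.1 Preliminary lemmas

Let $o=v_0,\dots,v_k=v$ be the path to $v$. For $j<k$, the *side field* $b_j$ is the right side of (1) at $v_j$ with the term of $v_{j+1}$ omitted. Put $z_j=\tanh b_j$. Running (1) up the path, with $m_v$ replaced by $x\in[-1,1]$, gives a root belief $\phi_v(x)$, and $I_v=\frac12(\phi_v(1)-\phi_v(-1))$.

Let $(\sigma_j)$ be an auxiliary stationary symmetric $\pm1$ Markov chain with one-step correlation $\gamma$, and put
$$Z_\pm=\mathbb E_\sigma\Big[\prod_{j<k}(1+z_j\sigma_j)\,\Big|\,\sigma_k=\pm1\Big].$$

**Lemma 4.1 (path formula).** *For arbitrary real side fields:*

1. *$I_v=\gamma^k\prod_{j<k}(1-z_j^2)/(Z_+Z_-)$. Moreover $0<I_v\le\gamma^k$ and $|\partial\log I_v/\partial b_j|\le2$.*
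2. *$A^{-1}I_v\le\phi_v'(x)\le AI_v$ on $[-1,1]$.*
3. *$A^{-1}I_uI_{uv}\le I_v\le AI_uI_{uv}$ for $u$ on the path.*

*Proof.* Let $K$ be the transition matrix of the chain and $M=\prod_{j<k}\big(\mathrm{diag}(1+z_j,1-z_j)K\big)$. The column sums of $M$ are $Z_\pm$, and its determinant is $\gamma^k\prod(1-z_j^2)$. By Bayes' rule,
$$\phi_v(x)=\frac{\sum_{a,b=\pm1}aM_{ab}(1+bx)}{\sum_{a,b=\pm1}M_{ab}(1+bx)}.$$
Hence
$$I_v=\frac{\det M}{Z_+Z_-},\qquad \phi_v'(x)=\frac{4\det M}{\big((1+x)Z_++(1-x)Z_-\big)^2}.$$
Equivalently, $I_v=\gamma^k/(\Theta(b)\Theta(-b))$, where $\Theta(b)=\mathbb E_\sigma[e^{\sum b_j\sigma_j}\mid\sigma_k=1]$. Cauchy–Schwarz gives $\Theta(b)\Theta(-b)\ge1$, and $|\partial_j\log\Theta|\le1$. This proves part 1. (The bound $I_v\le\gamma^k$ is due to [4].)

The ratio $\phi_v'/I_v$ lies between $Z_+/Z_-$ and its reciprocal. Both are in $[A^{-1},A]$, since $M$ is the identity or ends with the factor $K$. This proves part 2. For part 3, write $\phi_v$ as a composition through $u$ and apply part 2 to $\phi_u$. ∎

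**Lemma 4.2 (counting influential vertices).** *The limit $\lambda(s)$ exists. It is continuous and strictly decreasing from $\lambda(0)=\Delta$ to $0$. As $\theta\to0$, both $\mathcal N(\theta)=\mathbb E\#\{v:I_v\ge\theta\}$ and $\max_k\mathbb E\#\{v\in N_k:I_v\ge\theta\}$ equal $\theta^{-\alpha+o(1)}$.*

*Proof.* The influence $I_u$ does not involve the subtree at $u$, and $I_{uv}$ is even. So (F1) and Lemma 4.1(3) give $A^{-s}a_ja_k\le a_{j+k}\le A^sa_ja_k$. By Fekete's lemma, $\lambda(s)$ exists and $A^{-s}\lambda(s)^k\le a_k(s)\le A^s\lambda(s)^k$.

Hölder's inequality makes $\log\lambda$ convex. The bound $\lambda(s)\ge A^{-s}a_1(s)$ gives continuity at $0$. The bound $I_v\le\gamma^k$ gives $\lambda(s+\delta)\le\gamma^\delta\lambda(s)$.

Let $n(\theta)=\max_k\mathbb E\#\{v\in N_k:I_v\ge A\theta\}$. This function is monotone, and it is at least $1$ for $\theta\le1/A$. By (F1) and Lemma 4.1(3), $n(\theta\theta')\ge n(\theta)n(\theta')$. Hence $\log n(\theta)/\log(1/\theta)$ has a limit $\alpha'$.

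Only generations $k\le\log\theta/\log\gamma$ contribute to $\mathcal N(\theta)$, so $\mathcal N$ has the same exponent. Finally,
$$\sum_ka_k(s)=\int_0^1s\theta^{s-1}\mathcal N(\theta)\,d\theta .$$
Comparing the values of $s$ for which the two sides converge gives $\alpha'=\alpha$. ∎

For $v\in N_k$, let $J_v$ be the influence computed from the features at depths less than $k$ only. Put $R_v=\max(I_v/J_v,\,J_v/I_v)$.

**Lemma 4.3 (earlier generations predict influence).** *For every $p\ge1$, $\mathbb E\sum_{v\in N_k}R_v^p=\Delta^ke^{o(k)}$. If $s>\alpha$, then $\mathbb E\sum_{v\in N_k}I_v^sR_v\to0$.*

*Proof.* By Lemma 4.1(1), $\log R_v\le2\sum_{j<k}|b_j-b_j'|$, where $b_j'$ are the side fields defining $J_v$. Under $\hat{\mathbb E}$ the summands are independent, by (F1). The $j$th has the law of $|H-H^{(k-j)}|$, where $H^{(i)}$ is $H$ computed from the features at depths less than $i$.

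Now $|H-H^{(i)}|\le|N_1|\log A$, and it tends to $0$ almost surely by martingale convergence. So $\mathbb Ee^{2p|H-H^{(i)}|}\to1$, which proves the first claim.

By Hölder's inequality and $I_v\le1$, the second expectation is at most $a_k(s)^{1-1/p}(\Delta^ke^{o(k)})^{1/p}$. Since $\lambda(s)<1$, this tends to $0$ when $p$ is large. ∎

### 4.2 Proof of Theorem 3.1: upper bound

Fix $s\in[1,2)$ with $s>\alpha$.

*Step 1: one block.* By Lemma 4.3, choose $r\ge1$ so that $W=A^2\sum_{v\in N_r}I_v^sR_v$ has mean at most $1/4$. Note that
$$A^j\sum_{v\in N_r}I_v^jJ_v^{s-j}\le W\qquad(j=1,2).\tag{2}$$

The *block* consists of the tree down to depth $r$ and the features at depths less than $r$. For $x\in[-1,1]^{N_r}$, run (1) through the block with beliefs $x$ on $N_r$. Let $\Psi(x)$ be the resulting root belief and $I_v(x)$ the resulting influence of $v$, which does not depend on $x_v$. Then $I_v=I_v((m_w)_w)$ and $J_v=I_v(0)$.

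Put $L=2\gamma/(1-\gamma^2)$. Each $x_w$ with $w\neq v$ enters exactly one side field, with Lipschitz constant at most $L/2$. So Lemma 4.1(1) gives
$$I_v(x)\le I_v(x')\exp\Big(L\sum_{w\ne v}|x_w-x_w'|\Big).\tag{3}$$
In particular $W\le A^2|N_r|e^{L|N_r|}$, and $|N_r|$ has all exponential moments. By dominated convergence there is $\eta>0$ such that, for every random variable $Y$,
$$0\le Y\le4|N_r|\ \text{ and }\ \mathbb EY\le\eta\quad\Longrightarrow\quad\mathbb E[We^{LY}]\le\tfrac12.\tag{4}$$

*Step 2: pruned BP.* Define a belief $m_o^\theta$ recursively. For $\theta\ge1$, read nothing and set $m_o^\theta=0$. For $\theta<1$, read the block and set
$$m_o^\theta=\Psi(x^\theta),\qquad x_v^\theta=m_v^{\theta/J_v}\quad(v\in N_r),$$
where $m_v^{\theta'}$ is the same construction in the subtree at $v$. Since $J_v\le\gamma^r$, the recursion stops by depth $\log\theta/\log\gamma+r$, whatever the features are.

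Whether a feature is read depends only on the tree and on features read earlier. So on clean data, $m_o^\theta$ is the posterior mean of $y_o$ given $T$ and the features read. As $\theta\downarrow0$ these data increase to all of $(T,X)$, because every $J_v$ is positive. Hence
$$e(\theta):=\mathbb E(m_o-m_o^\theta)^2\to0 .$$
Let $D=\sum_{v\in N_r}|m_v-x_v^\theta|$. By (F1), $\mathbb ED\le\mathbb E\sum_v e(\theta/J_v)^{1/2}\to0$. Fix $\theta_0<1$ such that $\mathbb ED\le\eta/2$ for $\theta\le\theta_0$.

*Step 3: the cost of pruning.* We claim that
$$e(\theta)\le(\theta/\theta_0)^{2-s}\qquad(\theta>0).\tag{5}$$
This holds for $\theta\ge\theta_0$, since $e\le1$. Let $\theta<\theta_0$, and assume (5) on $[\theta/\gamma^r,\infty)$.

Reveal the remaining features of the subtrees at $N_r$, one subtree at a time. The posterior means form a martingale from $m_o^\theta$ to $m_o$. By Lemma 4.1(2), the increment at $v$ is at most $AI_v(x^{(v)})|m_v-x_v^\theta|$ in absolute value, where each coordinate $x^{(v)}_w$ is $m_w$ or $x_w^\theta$.

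The factor $I_v(x^{(v)})$ does not involve the subtree at $v$. Orthogonality of increments and (F1), followed by (3) and (2), give
$$e(\theta)\le A^2\,\mathbb E\sum_vI_v(x^{(v)})^2\,e(\theta/J_v)\le(\theta/\theta_0)^{2-s}\,\mathbb E[We^{2LD}].$$
By (4), this completes the induction.

*Step 4: the adversary's reach.* Let $\Omega_o^\theta$ be the supremum of the absolute change in $m_o^\theta$ as the exposed values $t_v$ range over $(-1,1)$. This includes changes caused by altered pruning. The variable $\Omega_o^\theta$ is even and universally measurable. Put $\omega(\theta)=\mathbb E\,\Omega_o^\theta$.

Let $C_0$ be twice the expected number of vertices of depth at most $\log\theta_0/\log\gamma+r$. We claim that, for small $\epsilon$,
$$\omega(\theta)\le2C_0\,\epsilon\,\theta^{1-s}\qquad(\theta\ge\epsilon).\tag{6}$$
For $\theta\ge1$ we have $\omega=0$. For $\theta_0\le\theta<1$, a union bound gives $\omega\le C_0\epsilon$. Now let $\epsilon\le\theta<\theta_0$, and assume (6) on $[\theta/\gamma^r,\infty)$.

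The event that some feature in the block is exposed contributes at most $C_0\epsilon$. Off this event, the adversary cannot alter $\Psi$ or any $J_v$. It moves the input at $v$ by at most $\Omega_v:=\Omega_v^{\theta/J_v}$. Changing the inputs one at a time, Lemma 4.1(2) and (3) give
$$\Omega_o^\theta\le A\sum_vI_v(x^\theta)\exp\Big(L\sum_{w\ne v}\Omega_w\Big)\,\Omega_v .$$
The coefficient of $\Omega_v$ does not involve the subtree at $v$. So by (F1) we may replace $\Omega_v$ by $\omega(\theta/J_v)$ when taking expectations. With $D'=\sum_w\Omega_w$, (3) and (2) yield
$$\omega(\theta)\le C_0\epsilon+2C_0\epsilon\,\theta^{1-s}\,\mathbb E[We^{L(D+D')}].$$
The induction hypothesis also gives $\mathbb ED'\le2C_0\Delta^r\epsilon^{2-s}$, which is at most $\eta/2$ for small $\epsilon$. So (4) applies, and (6) follows.

*Step 5: the classifier.* Let
$$h=\operatorname{sgn}(U+H^\epsilon),\qquad H^\epsilon=\sum_{w\in N_1}\operatorname{artanh}(\gamma m_w^\epsilon).$$
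The pruning starts at the children, so $H^\epsilon$ does not involve $X_o$.

On clean data, the excess error of $h$ is $\mathbb E[|m_o|\mathbf 1\{h\ne h^*\}]$. When $h\neq h^*$, we have $|m_o|\le|U+H|\le|H-H^\epsilon|$. By (F3) and Cauchy–Schwarz, the excess is at most
$$4B\,\mathbb E(H-H^\epsilon)^2\le BL^2\,\mathbb E|N_1|^2\,e(\epsilon).$$
The adversary can change the decision only if the root is exposed or $|U+H^\epsilon|\le\frac L2\sum_{w\in N_1}\Omega_w^\epsilon$. By (F3), this has probability at most $\epsilon+2BL\Delta\,\omega(\epsilon)$. By (5) and (6), both contributions are $O(\epsilon^{2-s})$. ∎

### 4.3 Proof of Theorem 3.1: lower bound

For the linear bound, attack only an isolated exposed root, replacing its feature by a draw from $\mathbb P_{-y_o}$. For $\epsilon\le1/2$, this raises the Bayes error of an isolated root by $(1-2p_{\rm f})\epsilon$.

For the power bound, fix $k\ge1$, to be chosen in Step 4. If $|N_1|=1$, let $\mathcal L$ be the set of childless vertices of $N_k$. Otherwise let $\mathcal L=\emptyset$. Let $\mathcal G$ be generated by the tree, all labels, and all features outside $N_k$.

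*Step 1: the first-order effect of one feature.* Let
$$g=\mathbb P(h^*\ne y_o\mid\mathcal H)=G(y_oH),\qquad G(u)=\mathbb P_+(U\le-u).$$
For $v\in\mathcal L$, put
$$\chi_v=\mathbf 1\{y_ot_v<0\},\qquad p_v=\mathbb E[\chi_v\mid\mathcal G],\qquad \xi_v=\chi_v/p_v-1,\qquad \hat g_v=\mathbb E[g\xi_v\mid\mathcal G].$$
Here $p_v\in\{p_{\rm f},1-p_{\rm f}\}$. Given $\mathcal G$, the $\xi_v$ are independent and centred, with variance at most $V=1/p_{\rm f}$. None of these quantities involves $X_o$. We claim that
$$\hat g_v\ge c_1\,\mathbb E[I_v\mid\mathcal G],\tag{7}$$
where $c_1>0$ depends only on the model.

Condition on everything but $X_v$, which fixes $I_v$. Since $v$ is childless, $m_v=t_v$. Lemma 4.1(2) gives $\partial H/\partial t_v\ge\partial m_o/\partial t_v\ge I_v/A$. Since $|N_1|=1$, we have $|H|\le\frac12\log A$, and on this range $-G'\ge2\beta$. So $g$ decreases in $y_ot_v$ at rate at least $2\beta I_v/A$. Under this conditioning,
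$$\mathbb E[g\xi_v]=(1-p_v)\big(\mathbb E[g\mid\chi_v=1]-\mathbb E[g\mid\chi_v=0]\big)\ge\frac{2\beta I_v}{A}\,\mathbb E(y_ot_v)_+ .$$
The last factor takes one of two positive values, according to the sign of $y_oy_v$. This proves (7).

*Step 2: the attack.* For a constant $K\ge V$, let $\mathcal S=\{v\in\mathcal L:\hat g_v\ge K\epsilon\}$ and $Y=\epsilon^2|\mathcal S|$. The adversary redraws the feature of each exposed $v\in\mathcal S$ from $\mathbb P_{y_v}$ conditioned on $\chi_v=1$. Since $\mathcal S$ is $\mathcal G$-measurable, the attacked law of $(T,y,X)$ has density
$$\Lambda=\prod_{v\in\mathcal S}(1+\epsilon\xi_v)$$
with respect to the clean law.

Bessel's inequality gives $K^2Y\le\sum_{v\in\mathcal L}\hat g_v^2\le V$, so $VY\le1$ always. Expanding $\Lambda$ into orthogonal products,
$$\mathbb E[(\Lambda-1)^2\mid\mathcal G]\le e^{VY}-1\le2VY,\tag{8}$$
$$\mathbb E\Big[\Big(\Lambda-1-\epsilon\sum_{v\in\mathcal S}\xi_v\Big)^2\,\Big|\,\mathcal G\Big]\le e^{VY}-1-VY\le(VY)^2 .$$
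As $0\le g\le1$, the error of $h^*$ under attack is
$$\mathbb E[\Lambda g]\ge\mathcal E^*+\epsilon\,\mathbb E\sum_{v\in\mathcal S}\hat g_v-V\,\mathbb EY\ge\mathcal E^*+(K-V)\,\mathbb EY.$$

*Step 3: no classifier recovers the loss.* Under attack, a classifier $h$ improves on $h^*$ by
$$\mathbb E\big[-\Lambda\,y_oh^*\mathbf 1\{h\ne h^*\}\big]\le\mathbb E\Big(\big|\mathbb E[y_o(\Lambda-1)\mid T,X]\big|-|m_o|\Big)_+ .$$
Let $\mathcal F$ be generated by $T$ and the non-root features. Given $\mathcal F$ and $y_o$, the variable $\Lambda$ is independent of $X_o$. If $|N_1|=1$, each value of $y_o$ has probability at least $(1-\gamma)/2$ given $\mathcal F$. Otherwise $\Lambda=1$. Therefore
$$\big|\mathbb E[y_o(\Lambda-1)\mid T,X]\big|\le\max_\pm\mathbb E\big[|\Lambda-1|\,\big|\,\mathcal F,y_o=\pm1\big]\le\Gamma:=\frac{2\,\mathbb E[|\Lambda-1|\mid\mathcal F]}{1-\gamma}.$$
By (F3) and (8), the improvement is at most
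$$\mathbb E[\Gamma\mathbf 1\{|m_o|\le\Gamma\}]\le(8B+2)\,\mathbb E\Gamma^2\le C_1\,\mathbb EY,$$
where $C_1$ does not depend on $K$, $k$ or $\epsilon$. Taking $K=1+V+C_1$, we conclude that
$$\Pi(\epsilon)\ge\epsilon^2\,\mathbb E|\mathcal S|.\tag{9}$$

*Step 4: many vertices are attacked.* Fix $0<s'<\alpha$ and $\delta\in(0,1)$, and put $\theta=\epsilon^{1-\delta}$. With positive probability the root has a single child $w$ and $|t_o|\le\gamma$. In that case Lemma 4.1 gives $I_w\ge\gamma(1-\gamma^2)$ and $I_v\ge I_wI_{wv}/A$. Also, $v$ is childless with probability $e^{-\Delta}$, independently of its influence.

Apply Lemma 4.2 to the subtree at $w$. For small $\epsilon$ it provides $k$ with
$$\mathbb E\#\{v\in\mathcal L:I_v\ge\theta\}\ge\theta^{-s'} .$$
Since $I_v\le\gamma^k$, necessarily $k\le\log\epsilon/\log\gamma$.

Let $\bar R_v=\mathbb E[R_v\mid\mathcal G]$. Since $J_v$ is $\mathcal G$-measurable, Jensen's inequality gives
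$$\mathbb E[I_v\mid\mathcal G]\ge J_v/\bar R_v\ge I_v/(R_v\bar R_v).$$
By (7), a vertex of $\mathcal L\setminus\mathcal S$ with $I_v\ge\theta$ must have $R_v\bar R_v\ge c_1\epsilon^{-\delta}/K$. By Markov's inequality and Lemma 4.3, the expected number of such vertices is at most
$$(K\epsilon^\delta/c_1)^p\;\mathbb E\sum_{v\in N_k}R_v^{2p}\le C_p\,\epsilon^{\delta p}(2\Delta)^k .$$
This tends to $0$ when $p$ is large. So (9) gives $\Pi(\epsilon)\ge\frac12\epsilon^{2-(1-\delta)s'}$ for small $\epsilon$. Choosing $(1-\delta)s'>s$ proves part 2.

Since $\Pi\le1$, part 2 forces $\alpha\le2$. The limit in the theorem follows from the two parts. If $\alpha=2$, the bound $\Pi\le1$ takes the place of part 1. ∎

### 4.4 Proofs of Proposition 3.2 and Corollary 3.3

Let $\nu$ be the law of $m_o$, which is symmetric. Given $y_o$, the law of $m_o$ is $(1+y_oz)\,\nu(dz)$. So under $\hat{\mathbb E}$, given $y_{v_k}=1$, the vector $(z_j)$ has density $Z_+$ with respect to $\nu^{\otimes k}$. Let $\nu_1=(1-z^2)\nu/\mu$, a symmetric probability measure. Lemma 4.1(1) gives
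$$\hat{\mathbb E}I_{v_k}=(\gamma\mu)^k\int Z_-^{-1}\,d\nu_1^{\otimes k}.$$
By symmetry $\int Z_-\,d\nu_1^{\otimes k}=1$, so Jensen's inequality shows that the integral above is at least $1$. Summing out $\sigma_0,\sigma_1,\dots$ in turn gives $Z_-\ge(1-\gamma)^k$, so the integral is at most $(1-\gamma)^{-k}$. Together with $(\hat{\mathbb E}I_{v_k})^s\le\hat{\mathbb E}I_{v_k}^s\le\gamma^{ks}$, this proves the bounds on $\lambda$.

The bounds on $\mu$ are standard information-combining estimates (compare [8, 1]). Take two conditionally independent symmetric observations of a label, with beliefs $x$ and $z$. Their joint law has density $1+xz$ with respect to the product of the marginals. The combined belief $m$ satisfies $1-m^2=(1-x^2)(1-z^2)/(1+xz)^2$. Averaging over signs,
$$\mathbb E(1-m^2)\ge\mathbb E(1-x^2)\,\mathbb E(1-z^2),\qquad \mathbb E\sqrt{1-m^2}=\mathbb E\sqrt{1-x^2}\;\mathbb E\sqrt{1-z^2}.$$
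Apply these to $t_o$ and the $\mathrm{Poi}(\Delta)$ beliefs $\gamma m_w$. The first gives $\mu\ge(1-\vartheta)e^{-\kappa(1-\mu)}$. The second gives $\mu\le\mathbb E\sqrt{1-m_o^2}\le e^{-\kappa(1-\mu)/2}$, and $1-\mu\ge\vartheta$. This proves the proposition.

In Corollary 3.3(1), either condition gives $\lambda(1)<1$. For the other parts, the proposition shows that whenever $\gamma\Delta\mu\ge1$,
$$\frac{\log\Delta}{\log(1/(\gamma\mu))}\le\alpha\le\frac{\log\Delta}{\log(1/\gamma)}.$$
The lower bound on $\mu$ implies $1-\mu\le\vartheta/(1-\kappa)$ when $\kappa<1$, which gives part 2. It also implies $\gamma\mu\ge(1-\vartheta)e^{-\kappa}\sqrt{\kappa/\Delta}$, which gives part 3. ∎

### 4.5 Proof of Theorem 3.4

For the upper bound, use depth-$\ell$ BP. The map $b\mapsto\operatorname{artanh}(\gamma\tanh b)$ is $\gamma$-Lipschitz. So a feature at depth $k\ge1$ moves the root's field by at most $2\gamma^k/(1-\gamma^2)$, whatever the other features are. By (F3), the decision can be changed with probability at most
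$$\epsilon+\frac{8B\epsilon}{1-\gamma^2}\sum_{k=1}^\ell(\gamma\Delta)^k .$$

For the lower bound, fix a classifier $h$. We may take its depth to be $\ell'>\ell$, and we truncate the tree there. Call a vertex *deep* if its depth exceeds $\ell$.

*Step 1: a finite alphabet.* Put $\beta_0=2p_{\rm f}$. Write $\mathbb P_\pm=\beta_0P^0+(1-\beta_0)P^\pm$, where $P^0$ has density proportional to $\min(\rho_+,\rho_-)$.

Generate each deep feature as follows. Draw three independent candidates from $P^0,P^+,P^-$. Select one of them by a *symbol* in $\{0,+,-\}$, which equals $0$ with probability $\beta_0$ and $y_v$ otherwise. The adversary can sample these auxiliary variables from their conditional law, and can then change the symbols of exposed vertices at will.

Condition on $T$, the non-deep features and all candidates. Now $h$ is a function of finitely many symbols, and the conditional law of $y_o$ is its depth-$\ell$ posterior. Let $Q_\pm^u$ be the conditional law of the symbols in the subtree at $u$, given $y_u=\pm1$. For a function $f$ of the symbols, let $\nabla_vf\ge0$ be its largest increase under a change of the symbol at $v$.

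*Step 2: a gradient inequality.* Let $d_w$ be the number of children of $w$, write $\preceq$ for ancestry, and put
$$\varphi(d)=\beta_0^{-1}(A^2-1)\,e^{d(\log A)^2/2},\qquad c_{uv}=\beta_0^{-1}\prod_{u\preceq w\prec v}\varphi(d_w).$$
We prove by induction from the leaves that, for all $f$,
$$|Q_+^uf-Q_-^uf|\le\sum_{\text{deep }v\succeq u}c_{uv}\,(Q_+^u+Q_-^u)(\nabla_vf).\tag{10}$$

For a child $w$ of $u$, let $q_1$ and $q_0$ be the conditional probabilities of $y_w=1$ given $y_u=1$ and $y_u=-1$. Their odds ratio is $A^2$. For $\tau\in[0,1]$, put
$$q_\tau=\tau q_1+(1-\tau)q_0,\qquad \pi_\tau^w=q_\tau Q_+^w+(1-q_\tau)Q_-^w,\qquad \pi_\tau=\bigotimes_w\pi_\tau^w .$$
The odds ratio gives $q_1-q_0\le(A^2-1)\min(q_\tau,1-q_\tau)$. Hence $(q_1-q_0)(Q_+^w+Q_-^w)\le(A^2-1)\pi_\tau^w$. Differentiate the product, and apply (10) at each child with the other coordinates frozen:
$$|\partial_\tau\pi_\tau f|\le(A^2-1)\sum_w\ \sum_{\text{deep }v\succeq w}c_{wv}\,\pi_\tau(\nabla_vf).\tag{11}$$

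The mass functions $\pi_0^w$ and $\pi_1^w$ are within a factor $A^2$ of each other. Hoeffding's lemma therefore gives $\pi_\tau^w\le e^{(\log A)^2/2}(\pi_1^w)^\tau(\pi_0^w)^{1-\tau}$ pointwise. Multiplying over children, $\pi_\tau\le e^{d_u(\log A)^2/2}(\pi_0+\pi_1)$. Integrating (11) now gives
$$|\pi_1f-\pi_0f|\le\beta_0\sum_{\text{deep }v\succ u}c_{uv}\,(\pi_0+\pi_1)(\nabla_vf).\tag{12}$$

If $u$ is not deep, then $(Q_+^u,Q_-^u)=(\pi_1,\pi_0)$ and (10) follows. If $u$ is deep, put $Q_+'=\delta_0\otimes\pi_1$ and $Q_-'=\delta_0\otimes\pi_0$, so that $Q'_\pm\le Q_\pm^u/\beta_0$. The laws $Q_\pm'$ and $Q_\pm^u$ have the same marginal off coordinate $u$. Hence
$$|Q_\pm^uf-Q_\pm'f|\le\max\big(Q_\pm^u\nabla_uf,\;Q_\pm'\nabla_uf\big)\le\beta_0^{-1}Q_\pm^u\nabla_uf .$$
Bounding $|Q_+'f-Q_-'f|$ by (12) completes the proof of (10).

*Step 3: from gradients to an attack.* This step is a discrete version of the duality between gradient bounds and transport [13]. Suppose $c_{ov}\le\epsilon$ for all deep $v$. At the root, (11) gives $|\partial_\tau\pi_\tau f|\le\epsilon\sum_v\pi_\tau(\nabla_vf)$.

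Let $S_\tau$ contain each deep vertex independently with probability $1-e^{-\epsilon\tau}\le\epsilon$. Let $F(x,S)$ indicate that $h$ can be made $-1$ by changing the symbols $x$ on $S$. Put $f_\tau(x)=\mathbb EF(x,S_\tau)$. If $x'$ differs from $x$ only at $v$, then $F(x,S\cup\{v\})\ge F(x',S)$. Therefore
$$\partial_\tau f_\tau(x)=\epsilon\sum_v\mathbb E\big[F(x,S_\tau\cup\{v\})-F(x,S_\tau)\big]\ge\epsilon\sum_v\nabla_vf_\tau(x).$$
So $\tau\mapsto\pi_\tau f_\tau$ is nondecreasing, and $Q_+^of_1\ge Q_-^o(h=-1)$.

Let the adversary act only when $y_o=1$, forcing $h=-1$ whenever it can. The error probabilities under the two root labels then sum to at least $1$. So the conditional error is at least the smaller of the two depth-$\ell$ posterior probabilities. Averaging,
$$\mathcal R(h,\epsilon)\ge\mathcal E_{\rm BP}(\ell)-\tfrac12\,\mathbb P(c_{ov}>\epsilon\text{ for some deep }v).$$

*Step 4: the degrees.* Put $p=\log\Delta$. Take $\Delta_0\ge2$ so large that $\gamma\le1/2$ and $4p\gamma^2\le1$ whenever $\Delta\ge\Delta_0$ and $\kappa\le\kappa_0$. Then $\varphi(d)\le16\beta_0^{-1}\gamma e^{4\gamma^2d}$. For $d\sim1+\mathrm{Poi}(\Delta)$, the Poisson generating function gives
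$$\Delta\,\mathbb E\varphi(d)^p\le(C_2\gamma)^p,\qquad C_2=16e^{2+8\kappa_0}/\beta_0 .$$
Take $C\ge eC_2/\beta_0$. The hypothesis on $\epsilon$ forces $C\gamma\le1$, so $\beta_0\epsilon\ge(eC_2\gamma)^k$ for all $k>\ell$. By (F2) and Markov's inequality, the probability at the end of Step 3 is at most
$$\sum_{k>\ell}\Big(\frac{(C_2\gamma)^k}{\beta_0\epsilon}\Big)^p\le\sum_{k>\ell}\Delta^{-k}\le2\Delta^{-(\ell+1)}.$$
This proves the lower bound.

Finally, let $\ell<x<\ell+1$ and $\Delta\to\infty$ with $\kappa$ fixed. Eventually $\gamma^x\ge(C\gamma)^{\ell+1}$, and $\gamma^x(\gamma\Delta)^k=\gamma^{x-k}\kappa^k\to0$ for $k\le\ell$. ∎

### 4.6 Proof of Proposition 3.5

Replace every exposed non-root feature by a draw from $\mathbb P_{-y_o}$. By symmetry, take $y_o=1$. Let $D_k=\sum_{v\in N_k}y_v$. Given the tree and labels, the messages are independent. Generation $k\ge1$ contributes variance $O(\gamma^{2k}|N_k|)$ and mean
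$$(2\vartheta+o(1))\,\gamma^k\big((1-\epsilon)D_k-\epsilon|N_k|\big).$$
We have $\mathbb ED_k^2=\sum_{i\le k}(\gamma\Delta)^{2(k-i)}\Delta^i=o(\Delta^{2k})$. The martingale $|N_k|/\Delta^k$ converges in $L^2$ to a limit $Z_\infty$, which is almost surely positive on $\{|T|=\infty\}$. The expected total variance is $O(\sum_{k\le\ell}\kappa^k)=o((\gamma\Delta)^{2\ell})$. Therefore, in probability,
$$\frac{T_\ell}{(\gamma\Delta)^\ell}\longrightarrow-\frac{2\vartheta\epsilon\,\gamma\Delta}{\gamma\Delta-1}\,Z_\infty .$$
The limit is negative on $\{|T|=\infty\}$. ∎

## 5 Discussion and open problems

**Design implications.** Saturation of the clean error does not make extra layers harmless. When $\kappa<1<\gamma\Delta$, the deep layers of the pairwise rule barely affect its clean error, yet they hand its decision to the adversary. Theorem 3.1 supplies a stopping rule: follow a branch until its estimated influence falls to $\epsilon$. This rule never needs more than $\log(1/\epsilon)/\log(1/\gamma)+O(1)$ layers.

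**What is not proved.** For $\alpha\ge1$ we determine the exponent of the price but not its subpolynomial factor. We expect $\Theta(\epsilon^{2-\alpha})$ for $1<\alpha<2$, and $\Theta(\epsilon\log(1/\epsilon))$ at $\alpha=1$. We have no closed form for $\alpha$. Our estimates give $\alpha<2$ when $\kappa<1$, and we prove only $\alpha\le2$ in general. We also do not show that pruning is necessary, that is, that BP cut at its best uniform depth has a worse exponent.

**Extensions.** Negating the labels and applying the feature involution at odd depths turns $\gamma$ into $-\gamma$ and preserves the contamination model. All results therefore hold on heterophilous graphs, with $|\gamma|$ in place of $\gamma$. Discrete features would need a substitute for (F3). With more than two classes, the scalar influence becomes a product of random Jacobian matrices, and the monotonicity behind (7) is lost.
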